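# Insensitizing exact boundary controls for the wave equation in a disc, without the Geometric Control Condition on the observation region

Claude

*Autonomous unpublished manuscript*

**AMS subject classifications:** 35L05, 93B05, 93B07.

**Abstract.** We consider the wave equation in the unit disc, with a Dirichlet control on the whole boundary and the observation $\frac12\iint c\,y^2$. We construct a smooth, nonnegative, nonzero weight $c$ with compact support in the disc such that, for a suitable large time, all data in the natural spaces admit an insensitizing exact control. An open set of rays never meets the support of $c$. Hence the Geometric Control Condition on the observation region, which Alabau-Boussouira proved sufficient and stated to be necessary, is not necessary. We also prove that no nonnegative, nonzero, compactly supported *radial* weight has this property, in any time, even for smooth data. Our weight is an arbitrarily small perturbation of a radial weight with the same positivity set. Thus no condition on the regions alone characterizes the existence of insensitizing exact controls.

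## 1 Introduction

A control is insensitizing, in the sense of J.-L. Lions [9], if it makes a given observation of the solution stationary under perturbations of the initial data. We ask what this requires of the region where a wave is observed.

Let $\Omega$ be the unit disc, with polar coordinates $(r,\theta)$. Set $Q_T=(0,T)\times\Omega$, $\Sigma_T=(0,T)\times\partial\Omega$ and $\Box=\partial_t^2-\Delta$. Consider
$$
\Box y=\xi\ \text{ in }Q_T,\qquad y=v\ \text{ on }\Sigma_T,\qquad (y,y_t)(0)=(y^0,y^1),\tag{1.1}
$$
with $\xi\in L^2(Q_T)$ and $(y^0,y^1)\in L^2(\Omega)\times H^{-1}(\Omega)$. Given a weight $c\ge0$, let $\Phi=\frac12\iint_{Q_T}c\,y^2$. We call $v\in L^2(\Sigma_T)$ an *insensitizing exact control* if $y(T)=y_t(T)=0$ and the derivative of $\Phi$ with respect to the initial data vanishes. The second condition means that
$$
\iint_{Q_T}c\,y\,u_1=0\tag{1.2}
$$
for every free Dirichlet wave $u_1$ with data in $L^2(\Omega)\times H^{-1}(\Omega)$.

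**Earlier results**

Dáger [4] obtained insensitizing boundary controls in one dimension. Tebou [11] treated distributed controls in several dimensions, when the control and observation regions overlap. Alabau-Boussouira [1] removed the overlap. She proved that insensitizing exact controls exist in large time if $c\ge0$ is Lipschitz and if both the control region and an open set $O$ with $\overline O\subset\{c>0\}$ satisfy the Geometric Control Condition (GCC) of Bardos, Lebeau and Rauch [2].

Her proof goes through a cascade of two wave equations. On manifolds without boundary, Dehman, Le Rousseau and Léautaud [5] found the minimal control time of this cascade. Cui, Laurent and Wang [3] reduced the high frequency observability of general systems to a finite dimensional condition along each ray. In these results on cascades, every ray has to meet the coupling region.

The last item of [1, Theorem 3.11] states that, for analytic boundaries, GCC on $O$ is also necessary for insensitizing. However, the necessity result proved there [1, Theorem 2.8] concerns the observability of *both* components of the cascade, whereas insensitizing requires an estimate of only one. To our knowledge, no nonzero weight whose support violates GCC was known to admit insensitizing exact controls for all data.

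**Main results**

We construct such a weight for (1.1), for a suitable large $T$ (Theorem 3.1). This disproves the necessity statement for boundary controls. It does not affect the sufficiency results of [1] or its Theorem 2.8. The weight is $c_0+\eta c_1$, where $c_0$ is radial and compactly supported, $|c_1|\le Cc_0$, and $\eta>0$ is any sufficiently small number. The value $\eta=0$ must be excluded, since we also show that every nonzero, nonnegative, compactly supported radial weight fails (Theorem 3.2).

Both results come from eigenfunctions whose rays avoid the support of $c$, and which reach it only through exponentially small tails. For a radial weight, these tails excite a field which is almost invisible from the boundary. The function $c_1$ is a sum of diffraction gratings accumulating at the edge of the support. They convert each tail into a propagating wave strong enough to dominate the invisible field, and an arithmetic choice of their frequencies prevents these waves from cancelling.

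The conversion of evanescent waves by a grating is a familiar idea in optics, for instance in the far-field superlens [6]. We also use nonharmonic Fourier series as in Ingham [7], and a two-scale corrector of the kind used in homogenization.

## 2 Partial observability of a $2$-coupled cascade system with a compactly supported coupling

We consider, with homogeneous Dirichlet conditions,
$$
\Box u_1=0,\qquad \Box u_2+c\,u_1=0 .\tag{2.1}
$$
We write $\|w(t)\|_1^2=\int_\Omega|\nabla w|^2+|w_t|^2$ and $\langle t\rangle=(1+t^2)^{1/2}$. For functions of $r$, $\|\cdot\|$ is the norm of $L^2(r\,dr)$. Put $x=\log r$ and
$$
Z_{m,\lambda}=\lambda^{1/2}J_{|m|}(\lambda r),\qquad V_{m,\lambda}=m^2-\lambda^2r^2,\qquad\text{so that}\quad Z_{xx}=VZ .
$$
A *mode* is a pair $\alpha=(m,\tau)$ with $m\in\mathbb Z$ and $\tau=\pm\lambda$, where $\lambda$ is a positive zero of $J_{|m|}$. We have $\lambda>\max(2,|m|)$, and for fixed $m$ the frequencies $\tau$ are $1$-separated. By a solution of (2.1) we mean a pair in which $u_2$ has finite energy and $u_1$ is a finite sum
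$$
u_1=\sum_\alpha a_\alpha e^{i\tau_\alpha t}Z_\alpha e^{im_\alpha\theta},\qquad Z_\alpha=Z_{m_\alpha,\lambda_\alpha}.
$$

### 2.1 Main observability result

**Theorem 2.1.** *There exist $\delta,T,\eta_0,C>0$ and real functions $c_0,c_1\in C_c^\infty(\Omega)$ with the following properties. The function $c_0$ is radial and nonnegative, $\{c_0>0\}=\{r<e^{-\delta}\}$, and $|c_1|\le Cc_0$. If $0<\eta\le\eta_0$ and $c=c_0+\eta c_1$, every solution of (2.1) satisfies*
$$
\sup_{0\le t\le T}\|u_2(t)\|_1\le \frac C\eta\,\|\partial_ru_2\|_{L^2(\Sigma_T)} .\tag{2.2}
$$

The proof uses parameters $K,\delta,T,H_0,X_0,\eta_0$, chosen in this order, with $\delta,\eta_0$ small and the others large. Constants in $\lesssim$ and $\asymp$ may depend on $K$, $\delta$ and $c_0$, unless they are called absolute. A subscript $T$ allows dependence on $T$, and a subscript $*$ allows dependence on $H_0,X_0$.

### 2.2 Construction of the coupling coefficient

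For $x<-\delta$ put
$$
s=-\delta-x,\qquad X=s^{-4},\qquad \sigma=\frac{dX}{dx}=4X^{5/4}.
$$
Let $c_0$ be a smooth radial function, positive for $r<e^{-\delta}$, zero elsewhere, and equal to $r^{-2}e^{-X}$ for $0<s\le1$.

Fix a Schwartz function $h$ with $\hat h\in C_c^\infty(\frac12,5)$ and $\hat h=1$ on $[1,4]$. Fix $\chi\in C_c^\infty(\frac12,4)$ with $\chi=1$ on $[\frac34,3]$. A *grating* is a triple of integers $\nu=(j,d,\kappa)$ with
$$
2^j\ge2\delta^{-4},\qquad 1\le d\le 5j/8,\qquad 0\le\kappa<K .
$$
Its *shell* is $\{2^{j-1}\le X\le2^{j+2}\}$. Define
$$
N_\nu=\lceil 2^{5j/8+d}\rceil,\qquad n_\nu=2^{\min(d,\lfloor j/2\rfloor)},\qquad \mathcal P_\nu=o_\nu+n_\nu(\kappa+K\mathbb Z),
$$
where $o_\nu=2^{d-1}$ if $d\le j/2$, and $o_\nu=d$ otherwise. Set
$$
g_\nu(X)=\sum_{P\in\mathcal P_\nu}h(X-P),\qquad G_\nu(X)=\sum_{P\in\mathcal P_\nu}\langle X-P\rangle^{-2}.
$$
For fixed $j$, an integer lies in at most two of the sets $\mathcal P_\nu$. Hence $\sum_{d,\kappa}G_\nu\lesssim1$.

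The *colour* of $\nu$ is $(j\bmod K,\ d\bmod K,\ \kappa,\ \mathbf 1_{d\le j/2})$. There are $2K^3$ colours. Put $L=2K^3+1$ and assign distinct primes larger than $L$ to the colours. Let $q_\nu$ be the prime of the colour of $\nu$, and let $M=2L\max q_\nu$. For small $\delta$ we have $M\le N_\nu$ for all $\nu$. We define
$$
c_1=2c_0\operatorname{Re}\sum_\nu\sum_{l=1}^L\chi(2^{-j}X)\,g_\nu(X)\,e^{-i(N_\nu+lq_\nu)\theta}.\tag{2.3}
$$
The sum is bounded and its derivatives grow polynomially in $X$. Hence $c_1\in C_c^\infty(\Omega)$ and $|c_1|\lesssim c_0$.

Let $A$ be a large absolute constant. We say that $\nu$ is *active at* $(m,\lambda)$ if, at some point with $2^{j-2}\le X\le2^{j+3}$, both $2^d\lambda\sigma^{-3/2}$ and $-V_{m,\lambda}/\sigma^2$ lie in $[1/A,A]$.

**Lemma 2.2.** *If $K$ is large in terms of $A$, distinct gratings active at the same $(m,\lambda)$ have distinct colours.*

*Proof.* Here constants depend only on $A$. Let $\nu,\nu'$ be active, at points $x,x'$, and have the same colour. If $j=j'$, then $|d-d'|\lesssim1$, so $\nu=\nu'$. Otherwise we may assume $j'\ge j+K$. Then
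$$
2^{5j'/2}\asymp V(x)-V(x')\asymp\lambda^22^{-j/4}.
$$
Since $2^{2d}\asymp2^{15j/4}\lambda^{-2}$, and likewise for $\nu'$, we obtain
$$
2^{2d-j}\asymp2^{-5(j'-j)/2},\qquad 2^{2d'-j'}\asymp2^{(j'-j)/4}.
$$
Thus $d\le j/2$ and $d'>j'/2$, a contradiction. $\square$

### 2.3 Estimates for the modes

The uniform Airy approximations of $J_m$ and $J_m'$ [10, Chapter 11, §10] give the following bounds, with absolute constants, for $\lambda\ge2$, $e^{-2}\le r\le1$ and each fixed $k$:
$$
Z^2\lesssim\lambda\,(|V|+\lambda^{4/3})^{-1/2}\,\langle\lambda^{-4/3}V_+\rangle^{-k},\tag{2.4}
$$
$$
2\lambda^2\int_0^rZ^2\,r\,dr=Z_x^2-VZ^2\asymp\lambda\,(|V|+\lambda^{4/3})^{1/2}\quad\text{where }V\le0 .\tag{2.5}
$$
The equality in (2.5) is Lommel's identity, which holds for all $r$.

For a mode, $\lambda^{-1/3}\lesssim\|Z_\alpha\|^2\lesssim1$. The normalized function $U_\alpha=Z_\alpha/\|Z_\alpha\|$ satisfies $|\partial_rU_\alpha(1)|=\sqrt2\lambda$. It also satisfies (2.4) for $x\le-\delta$, with a constant depending on $\delta$. Indeed, either $|m|\le e^{-\delta/2}\lambda$ and $\|Z_\alpha\|\gtrsim1$, or $V\gtrsim\lambda^2$ for $x\le-\delta$.

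Let $m\neq0$. Up to the first maximum of $Z$, the function $p=Z_x/Z$ is positive, and $-p_x=p^2-V>0$ by Lommel's identity. So $Z$ is log-concave in $x$ there, and the same identity gives
$$
0<p^2-V\le\lambda^2/p .\tag{2.6}
$$
Afterwards $|Z|$ stays below its first maximum, since $Z^2+Z_x^2/|V|$ decreases.

**Lemma 2.3.** *Let $\delta$ be small. Consider two distinct modes with $|m_\alpha-m_\beta|\le M$, each satisfying $|m|\ge1/\delta$ and $\lambda\le(1+100\delta)|m|$. Then $|\tau_\alpha-\tau_\beta|\ge1/2$.*

*Proof.* We may assume $0<m_\alpha\le m_\beta$ and $\tau_\alpha,\tau_\beta>0$. Let $\lambda^*$ be the zero of $J_{m_\beta}$ having the same rank as $\lambda_\alpha$. The min-max principle gives
$$
\lambda^{*2}-\lambda_\alpha^2\ge m_\beta^2-m_\alpha^2,\qquad \lambda^*/m_\beta\le\lambda_\alpha/m_\alpha\le2 .
$$
So $\frac12\le\lambda^*-\lambda_\alpha\le2M$, unless $m_\alpha=m_\beta$. If $\lambda_\beta\ne\lambda^*$, Sturm's theorem gives $|\lambda_\beta-\lambda^*|\ge\pi(201\delta)^{-1/2}>2M+1$. $\square$

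For a mode with $m\ne0$, let $x_\alpha<-\delta$ be the unique solution of $V_{m,\lambda}=\sigma^2$. Let $X_\alpha,\sigma_\alpha$ be the values of $X,\sigma$ there, and put $H_\alpha=\sigma_\alpha^{3/2}/\lambda$. For $m=0$ put $X_\alpha=H_\alpha=0$. We call the mode

- *evanescent* if $H_\alpha>H_0$;
- *grazing* if $H_\alpha\le H_0$ and $X_\alpha>X_0$;
- *transversal* otherwise.

Since $\sigma_\alpha\le\lambda$, we have $H_\alpha\le2X_\alpha^{5/8}$. So $X_\alpha$ is as large as we wish for the first two types. In particular $x_\alpha>-2\delta$ for them, and
$$
\sigma_\alpha^2\le4\delta m^2,\qquad |m|<\lambda\le e^{2\delta}|m| .\tag{2.7}
$$
Omitting the index $\alpha$, we define
$$
\begin{aligned}
&n=\min(H,X^{1/2}),\quad b=B=\sigma^2/(n\lambda)&&\text{(evanescent)},\\
&n=1,\quad b=\lambda/\sigma,\quad B=\sigma^{1/2}&&\text{(grazing)}.
\end{aligned}\tag{2.8}
$$
Here $n$ will be the width of $c_0Z_\alpha$ in the variable $X$, and $b$ the corresponding width in frequency. In the evanescent case $n\gtrsim H^{4/5}$.

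Put $z=z_\alpha=(X-X_\alpha)/n$. The *window* of $\alpha$ is $\{|X-X_\alpha|\le X_\alpha^{3/4}\}$. Let $\chi_\alpha$ be a fixed cutoff rescaled to the window and equal to $1$ on its middle half. For transversal modes put $\chi_\alpha=0$. Finally, set
$$
f_\alpha=r^2c_0Z_\alpha,\qquad \Gamma^0_\alpha=\int_0^1c_0Z_\alpha^2\,r\,dr,\qquad
E_\alpha=\begin{cases}F_\alpha\lambda^{1/2}\sigma_\alpha^{-3/2}&\text{if $\alpha$ is evanescent},\\ \Gamma_\alpha^0&\text{otherwise},\end{cases}
$$
where $F_\alpha=f_\alpha(x_\alpha)$. We shall measure $u_1$ by $\sum E_\alpha^2|a_\alpha|^2$.

**Lemma 2.4.** *(i) If $\alpha$ is evanescent, then on its window*
$$
|f_\alpha|+n|\partial_Xf_\alpha|+n|\partial_X^2f_\alpha|\lesssim F_\alpha e^{-|z|/2},
$$
*and $f_\alpha\gtrsim F_\alpha$ on any fixed bounded range of $z$, for large $H_0$. The constants are absolute.*

*(ii) If $\alpha$ is grazing, then $\int\langle z\rangle^4|\chi_\alpha f_\alpha|^2dx\lesssim_*BE_\alpha^2$.*

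*(iii) The norm $\|(1-\chi_\alpha)c_0Z_\alpha\|$ is $\lesssim E_\alpha/H_0$ if $\alpha$ is evanescent, and $\lesssim_*E_\alpha$ otherwise.*

*Proof.* Write $f=e^{-X}Z_\alpha$, which equals $f_\alpha$ for $s\le1$, and $W=V-\sigma^2$.

*Evanescent modes.* On the window,
$$
-W_X=2\lambda^2r^2/\sigma+5\sigma^2/(2X)\asymp\sigma^2/n^2,
$$
so $W/\sigma^2\asymp-z/n$. By (2.6), at the points of the window where $V\ge\sigma^2/4$,
$$
\partial_z\log f=n(p/\sigma-1)=n\big(\sqrt{1+W/\sigma^2}-1\big)+O(1/n).\tag{2.9}
$$
For bounded $z$ this is comparable to $-z$, up to $O(1/n)$, which gives the lower bound.

Since $p/\sigma$ decreases, $\log f$ is concave in $X$ up to the first maximum of $Z$. Beyond that point, $|Z|$ is bounded by this maximum. Therefore $|f|\lesssim F_\alpha e^{-|z|}$ for all $x<-\delta$. This proves (iii), because $|z|\ge X_\alpha^{1/4}/2$ where $\chi_\alpha\neq1$, and $E_\alpha\ge F_\alpha/\sigma_\alpha$.

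For $z\le0$, (2.9) gives $|f_X|\lesssim\langle z\rangle f/n$. Moreover, on the window,
$$
f_{XX}+\Big(2+\frac5{4X}\Big)f_X=\Big(\frac W{\sigma^2}-\frac5{4X}\Big)f=O\big(F_\alpha n^{-1}\langle z\rangle e^{-|z|}\big).
$$
Integrating this first order equation for $f_X$ forward from $z=0$ completes (i).

*Grazing modes.* At $X=X_\alpha+C(1+H_0^2)$ we have $-V\ge\lambda^2/\sigma_\alpha$. So (2.5) gives $E_\alpha\gtrsim_*e^{-X_\alpha}\sigma_\alpha^{-1/2}$.

By (2.4), $\int_IZ^2dx\lesssim\sigma_\alpha^{-1/2}$ on every interval $I$ of length $\lesssim1/\sigma_\alpha$. Hence
$$
\int_{z\ge-1}e^{|z|}f^2dx\lesssim e^{-2X_\alpha}\sigma_\alpha^{-1/2}.
$$
Since $p\ge\sqrt V$, the function $f$ increases for $z\le0$, and $\partial_z\log f\gtrsim H_0^{-2}$ for $z\le-1$. Thus
$$
f^2\lesssim e^{-2X_\alpha}\sigma_\alpha^{1/2}e^{-|z|/(CH_0^2)}\qquad(z\le-1).
$$
These bounds give (ii) and (iii).

*Transversal modes.* At $X=2X_0$ we have $-V\gtrsim_*\lambda^2$, except for finitely many modes. So $E_\alpha\gtrsim_*1$ by (2.5), and (iii) follows. $\square$

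### 2.4 The admissibility estimate

Each exponential in (2.3), and each conjugate exponential, sends an angular number $m$ to $m'=m\mp(N_\nu+lq_\nu)$. We call this a *link* $\gamma$ from $m$ to $m'$. It has a profile $g_\gamma$, equal to $g_\nu$ or $\overline{g_\nu}$, a majorant $G_\gamma=G_\nu$, and a cutoff $\chi_\gamma=\chi(2^{-j}X)$.

To treat $c_0$ at the same time, we add one *radial link* from $m$ to $m$ in each shell. For these links, $g_\gamma=G_\gamma=1$, the $\chi_\gamma$ form a dyadic partition of unity for large $X$, and $2^d$ stands for $0$.

A *pair* $(\alpha,\gamma)$ consists of a nontransversal mode and a link from $m_\alpha$ whose shell meets the window of $\alpha$. Put $\phi_{\alpha\gamma}=\chi_\alpha\chi_\gamma f_\alpha$. Then, for $k=0,1$,
$$
r^2c_k\,\chi_\alpha Z_\alpha e^{im\theta}=\sum_\gamma g_\gamma\phi_{\alpha\gamma}e^{im'\theta},\tag{2.10}
$$
where the sum is over radial links if $k=0$, and over the other links if $k=1$.

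We treat the evanescent and grazing types separately, and consider only links which occur in a pair of the given type. In a pair, $|m'-m|\le C\sigma_\alpha$ with $C$ absolute. By (2.7), $m'/m$ is therefore close to $1$.

We define $H,n,b,B$ for a link by the formulas used for modes, with $X=2^j$ and with $|m'|$ in place of $\lambda$. In a pair they are comparable to those of the mode. On the shell, put
$$
\omega_\gamma=1+\frac{m'^2-m^2}{\sigma^2},\qquad \lambda_\gamma=\frac{\sqrt{m^2-\sigma^2}}r .
$$
Then $|\omega_\gamma-1|\asymp2^d/H$ with absolute constants, and for every $\lambda'$,
$$
V_{m',\lambda'}=\sigma^2\omega_\gamma+r^2(\lambda_\gamma^2-\lambda'^2).\tag{2.11}
$$
We also have $-d\lambda_\gamma/dX\asymp b/n$. In a pair, $\lambda_\gamma(x_\alpha)=\lambda_\alpha$, so that
$$
|z_\alpha|\asymp|\lambda_\alpha-\lambda_\gamma|/b.\tag{2.12}
$$

An evanescent pair is *resonant* if $\frac18\le-\omega_\gamma(x_\alpha)\le50$. For the evanescent type, define on the shell
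$$
\varepsilon'_\gamma=\langle\omega_\gamma\rangle^{-1}G_\gamma,\qquad \varepsilon_\gamma=\varepsilon'_\gamma+\mathbf 1_{\{1/16\le-\omega_\gamma\le100\}}.
$$
For the grazing type, let $\varepsilon_\gamma=G_\gamma$ on the shell. These functions are extended by zero. The indicator vanishes unless $2^d\asymp H$. Consequently,
$$
\sum_\gamma\varepsilon_\gamma(x)\lesssim1\quad\text{when either $m$ or $m'$ is fixed.}\tag{2.13}
$$

**Lemma 2.5.** *For every pair there are functions $\psi_{\alpha\gamma},R_{\alpha\gamma}$, supported in $\operatorname{supp}\phi_{\alpha\gamma}$, such that*
$$
g_\gamma\phi_{\alpha\gamma}=(-\partial_x^2+V_{m',\lambda_\alpha})\psi_{\alpha\gamma}+R_{\alpha\gamma},\qquad
\sum_\gamma\int\frac{\langle z\rangle^4|R_{\alpha\gamma}|^2}{B\varepsilon_\gamma}\,dx\lesssim E_\alpha^2 .\tag{2.14}
$$
*For grazing modes, $\psi_{\alpha\gamma}=0$ and $\lesssim$ is replaced by $\lesssim_*$. For evanescent modes,*
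$$
|\psi_{\alpha\gamma}|+|\partial_X\psi_{\alpha\gamma}|\lesssim F_\alpha\sigma_\alpha^{-2}\varepsilon_\gamma e^{-|z|/2},
$$
*and $\varepsilon_\gamma$ may be replaced by $\varepsilon'_\gamma$ for nonresonant pairs.*

*Proof.* The grazing case follows from Lemma 2.4(ii) and (2.13).

In the evanescent case, put $\omega=\omega_\gamma(x_\alpha)$ and let $\tilde g$ be the bounded solution on $\mathbb R$ of
$$
(-\partial_X^2+\omega-i/n)\tilde g=g_\gamma .
$$
We claim that $\tilde g,\tilde g',\tilde g''$ are $O(\varepsilon_\gamma)$ on $\operatorname{supp}\phi_{\alpha\gamma}$, and $O(\varepsilon_\gamma')$ for nonresonant pairs. For radial links $\tilde g$ is constant. For the other nonresonant pairs, the symbols $\langle\omega\rangle\hat h(\varsigma)/(\varsigma^2+\omega-i/n)$ form a bounded set in $C_c^\infty$, which gives the claim.

For resonant pairs, $\tilde g=(2\mu)^{-1}e^{-\mu|\cdot|}*g_\gamma$, with $|\mu|\asymp1$ and $\operatorname{Re}\mu\asymp1/n$. Here $2^d\asymp H$, so $n_\nu\asymp n$, and $G_\gamma$ has integral $O(1)$ on intervals of length $n$. The three functions are therefore bounded. Since the indicator in $\varepsilon_\gamma$ equals $1$ on $\operatorname{supp}\phi_{\alpha\gamma}$, the claim follows.

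Take $\psi_{\alpha\gamma}=\sigma_\alpha^{-2}\phi_{\alpha\gamma}\tilde g$. We have $\partial_x^2=\sigma^2(\partial_X^2+\frac5{4X}\partial_X)$. Since $n^2\le X_\alpha$ and $n\le H$, on the window
$$
\sigma^2/\sigma_\alpha^2=1+O(|z|/n),\qquad V_{m',\lambda_\alpha}/\sigma_\alpha^2=\omega+O(|z|/n).
$$
Lemma 2.4(i) now gives $|R_{\alpha\gamma}|\lesssim F_\alpha n^{-1}\varepsilon_\gamma e^{-|z|/4}$, with $\varepsilon_\gamma'$ for nonresonant pairs. We conclude by (2.13) and $F_\alpha^2/(Bn\sigma_\alpha)=E_\alpha^2$. $\square$

Fix $m'$ and $\lambda'\ge2$. Let $U$ be $Z_{m',\lambda'}$, or its normalization if $\lambda'$ is an eigenfrequency. For a link ending at $m'$, put
$$
\zeta=\frac{\lambda'-\lambda_\gamma}b,\qquad I_\gamma=\int B\,\varepsilon_\gamma\langle\zeta\rangle^{-4}U^2dx .
$$
For the evanescent type, define $I'_\gamma$ in the same way with $\varepsilon_\gamma'$, and put $\vartheta_\gamma=H^{-1/15}(1+2^d/H)^{-1/2}$. The sum of $\vartheta_\gamma$ over one shell is $\lesssim H^{-1/15}\log H$. Since $H\gtrsim H_0$ grows geometrically with $j$,
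$$
\sum_\gamma\vartheta_\gamma\lesssim H_0^{-1/16}\quad\text{when either $m$ or $m'$ is fixed.}\tag{2.15}
$$

**Lemma 2.6.** *For the evanescent type, $I_\gamma'\lesssim\vartheta_\gamma^2$ and $\sum_\gamma I_\gamma\lesssim1$. For the grazing type, $\sum_\gamma I_\gamma\lesssim_*1$.*

*Proof.* Write $\lambda=|m'|$. Cut each shell into intervals $I$ of $X$-length $\asymp n$. On each of them $\zeta$ increases by $\asymp1$.

*Evanescent type.* If $|I|$ is the $x$-length, then $B|I|\asymp\sigma/\lambda$. By (2.4), $U^2\lesssim\lambda^{1/3}$ for all $\lambda'$. Hence
$$
B|I|\sup U^2\lesssim H^{2/3},\qquad \varepsilon_\gamma\lesssim(1+2^d/H)^{-1}.
$$
Let $C_1$ be a large absolute constant. The region $|\zeta|\ge n/C_1$ contributes
$$
O\big(H^{2/3}n^{-3}(1+2^d/H)^{-1}\big)=O(\vartheta_\gamma^2).
$$
In the remaining region, (2.11) gives $|V_{m',\lambda'}-\sigma^2\omega_\gamma|\le\sigma^2/32$. There are three contributions.

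- Where $\omega_\gamma\ge\frac12$, we have $\lambda^{-4/3}V\gtrsim H^{4/3}$. The decay in (2.4) gives $O(\vartheta_\gamma^2)$.
- If $\omega_\gamma\le\frac12$ somewhere, then $2^d\gtrsim H$ and $n_\nu\gtrsim n$. The mean of $G_\gamma$ on each $I$ is then $O(1/n)$. Since $H^{2/3}/n\lesssim H^{-2/15}$, the term $\varepsilon_\gamma'$ contributes $O(\vartheta_\gamma^2)$.
- On the support of the indicator, $-V\asymp\sigma^2$ and $U^2\lesssim\lambda/\sigma$. This contribution is $O(1)$, and it vanishes unless the grating is active at $(m',\lambda')$.

Lemma 2.2 and (2.15) complete this case.

*Grazing type.* Constants may now depend on $H_0,X_0$. If $\lambda'\notin[\lambda/4,4\lambda]$, then $|\zeta|\gtrsim\sigma$ and $U^2\lesssim1$, so (2.13) suffices.

Otherwise, with $\sigma$ frozen at $X=2^j$, put
$$
D=\sigma V_{m',\lambda'}/\lambda^2,\qquad D_\gamma=\sigma(m'^2-m^2)/\lambda^2 .
$$
The function $D$ decreases by $\asymp1$ on each $I$. By (2.11) and (2.4),
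$$
\langle\zeta\rangle\asymp\langle D-D_\gamma\rangle,\qquad |D_\gamma|\asymp2^dH\lesssim2^{5j/8},\qquad B\int_IU^2dx\lesssim\sup_I\langle D\rangle^{-1/2}.
$$
In one shell, the links with $|D_\gamma|\le1$ contribute $O(1)$ in total, by (2.13). Each other link contributes $O(|D_\gamma|^{-1/2})$, which is summable in $d$. So each shell contributes $O(1)$.

For all but a bounded number of shells, the distance to the zero of $V_{m',\lambda'}$ is $\gtrsim2^{-j/4}$, so that $|D|\gtrsim2^j$ and $|D|\ge2|D_\gamma|$. Such a shell contributes $O(2^{-3j})$. $\square$

For a $1$-separated family $(\tau_k)$ we use the classical inequalities of Ingham type [7]
$$
\int_0^T\Big|\sum_kA_ke^{i\tau_kt}\Big|^2dt\lesssim_T\sum_k|A_k|^2,\qquad
\sum_k\Big|\int_0^Te^{-i\tau_kt}Y\,dt\Big|^2\lesssim_T\int_0^T|Y|^2dt .\tag{2.16}
$$

**Lemma 2.7.** *Let $(\tau_k)$ and $(\tau'_k)$ be $1$-separated, and let $Y=\sum Y_ke^{i\tau'_kt}$. Let $\tau_0\in\mathbb R$, $b>0$ and $0<t_1\le T$. Let $S_b$ be the set of points of $[0,t_1]$ within $1/b$ of an endpoint. Then*
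$$
\sum_k\Big\langle\frac{\tau_k-\tau_0}b\Big\rangle^{-4}\Big|\int_0^{t_1}e^{-i\tau_kt}Y\,dt\Big|^2\lesssim_T\int_{S_b}|Y|^2dt+\sum_k\Big\langle\frac{\tau'_k-\tau_0}b\Big\rangle^{-4}|Y_k|^2 .
$$

*Proof.* We may assume $\tau_0=0$. Take $\rho\in C_c^\infty(0,t_1)$, equal to $1$ off $S_b$, with $|\rho|+|\rho'|/b+|\rho''|/b^2\lesssim1$. The part $(1-\rho)Y$ is estimated by (2.16).

For the part $\rho Y$, write $Y=(1-b^{-2}\partial_t^2)\tilde Y$, where $\tilde Y=\sum\langle\tau'_k/b\rangle^{-2}Y_ke^{i\tau_k't}$. After two integrations by parts, $\langle\tau/b\rangle^{-2}\widehat{\rho Y}(\tau)$ is a combination, with bounded coefficients, of the Fourier transforms of $\rho\tilde Y$, $b^{-1}\rho'\tilde Y$ and $b^{-2}\rho''\tilde Y$. Apply both inequalities in (2.16). $\square$

Let $\mathcal A_1^2$ be the sum of $E_\alpha^2|a_\alpha|^2$ over the evanescent modes, and $\mathcal A_2^2$ the same sum over the other modes.

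**Proposition 2.8 (Admissibility).** *Let $k\in\{0,1\}$ and let $w$ solve $\Box w+c_ku_1=0$ with zero initial and boundary data. For every $T>0$,*
$$
\sup_{0\le t\le T}\|w(t)\|_1+\|\partial_rw\|_{L^2(\Sigma_T)}\le C_T\,\mathcal A_1+C_{T,*}\,\mathcal A_2 .
$$

*Proof.* The source vanishes for $r>e^{-\delta}$. The multiplier identity with a field supported there bounds the normal derivative by the energy. So it suffices to estimate the energy.

*Step 1: the tails.* By $|c_k|\lesssim c_0$, orthogonality in $\theta$, (2.16) and Lemma 2.4(iii),
$$
\Big\|c_k\sum_\alpha a_\alpha(1-\chi_\alpha)e^{i\tau_\alpha t}Z_\alpha e^{im_\alpha\theta}\Big\|_{L^2(Q_T)}\le C_TH_0^{-1}\mathcal A_1+C_{T,*}\mathcal A_2 .\tag{2.17}
$$
The energy inequality handles this part of the source. The rest is given by (2.10), and we treat one type of mode at a time.

*Step 2: the corrector.* Put $\Psi=\sum a_\alpha e^{i\tau_\alpha t}\psi_{\alpha\gamma}e^{im'\theta}$, which vanishes for the grazing type. For fixed $\gamma$ and $x$, (2.12) gives $\sum_\alpha e^{-|z_\alpha|/2}\lesssim b$. We apply Cauchy–Schwarz in $(\alpha,\gamma)$ for each $m'$ and $x$, and use (2.13) twice. This gives, for every $t$,
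$$
\|\Psi(t)\|_1^2\lesssim\sum_\alpha|a_\alpha|^2\,b\,\frac{\lambda_\alpha^2F_\alpha^2}{\sigma_\alpha^4}\,\frac n{\sigma_\alpha}=\mathcal A_1^2 .
$$

*Step 3: the remainder.* By Lemma 2.5,
$$
\Box(w+\Psi)=-r^{-2}\sum a_\alpha e^{i\tau_\alpha t}R_{\alpha\gamma}e^{im'\theta}.
$$
We estimate its energy at time $t_1$ by pairing with a free wave of unit energy. The time derivative of this wave has the form
$$
Y=\sum_\beta Y_\beta e^{i\tau_\beta t}U_\beta e^{im_\beta\theta},\qquad \sum_\beta|Y_\beta|^2\lesssim1 .
$$
Let $Y^{m'}$ denote its angular coefficients. By (2.14) and Cauchy–Schwarz, it suffices to bound
$$
\sum_{(\alpha,\gamma)}\int B\,\varepsilon_\gamma\langle z_\alpha\rangle^{-4}\Big|\int_0^{t_1}e^{-i\tau_\alpha t}Y^{m'}(t,x)\,dt\Big|^2dx .
$$
For fixed $\gamma$ and $x$, use (2.12) and apply Lemma 2.7 with $\tau_0=\pm\lambda_\gamma(x)$. The second term of that lemma contributes at most a constant times
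$$
\sum_\beta|Y_\beta|^2\sum_\gamma I_\gamma,
$$
where $I_\gamma$ is computed with $U=U_\beta$. This is bounded by Lemma 2.6.

By (2.13), the first term contributes at most a constant times
$$
\sum_{m'}\sum_jB\int_{S_b}\int_{\text{shell }j}|Y^{m'}|^2\,dx\,dt .
$$
By (2.8), $B\lesssim b$ and $1/b\lesssim2^{-5j/8}$, with starred constants for the grazing type. By finite speed of propagation, each summand is bounded by the energy of the component $m'$, at times $0$ and $t_1$, in the $(1/b)$-neighbourhood of the shell. The shells have width $\asymp2^{-j/4}$, so these neighbourhoods have bounded overlap. The sum is therefore bounded. $\square$

### 2.5 Proof of the observability estimate

For an evanescent pair, define the scattering coefficient
$$
\Gamma_{\alpha\gamma}=\int g_\gamma\phi_{\alpha\gamma}Z_{m',\lambda_\alpha}\,dx=\int R_{\alpha\gamma}Z_{m',\lambda_\alpha}\,dx .
$$
Lemmas 2.5 and 2.6 give
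$$
|\Gamma_{\alpha\gamma}|\lesssim E_\alpha,\qquad\text{and}\qquad|\Gamma_{\alpha\gamma}|\lesssim\vartheta_\gamma E_\alpha\ \text{ if the pair is nonresonant.}\tag{2.18}
$$

**Lemma 2.9.** *Let $K$ exceed an absolute constant, and let $H_0$ be large. For every evanescent mode $\alpha$ there is a grating $\nu$ whose $L$ links $\gamma_l$, from $m=m_\alpha$ to*
$$
m'_l=m-\operatorname{sgn}(m)(N_\nu+lq_\nu),
$$
*form resonant pairs with $\alpha$ and satisfy $|\Gamma_{\alpha\gamma_l}|\gtrsim E_\alpha$.*

*Proof.* All constants in this proof are absolute. Choose $j$ with $2^j\le X_\alpha<2^{j+1}$, and the least $d$ with $|m|N_\nu\ge2\sigma_\alpha^2$. It exists by (2.7), and $d>1$ since $H_0$ is large. Hence $|m|N_\nu<4\sigma_\alpha^2$, and
$$
1\le-\omega_{\gamma_l}(x_\alpha)\le15,\qquad |m-m'_l|\le32\delta|m|,\qquad n_\nu\asymp n .\tag{2.19}
$$
Choose $\kappa$ so that $\mathcal P_\nu$ contains a point $P$ with $|P-X_\alpha|\le n_\nu$. Put
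$$
\Theta=F_\alpha^{-1}(\sigma_\alpha/\lambda)^{1/2}\,\frac{\sigma_\alpha}\sigma\,\phi_{\alpha\gamma_l}Z_{m_l',\lambda}.
$$
This function is real, so
$$
|\Gamma_{\alpha\gamma_l}|=E_\alpha\Big|\sum_{P'\in\mathcal P_\nu}\int h(X-P')\,\Theta\,dX\Big| .
$$
By (2.4), $(\sigma_\alpha/\lambda)^{1/2}Z_{m'_l,\lambda}$ is $O(1)$ for $|z|\le n/C_1$, and $O(H^{1/3})$ everywhere. Hence $|\Theta|\lesssim e^{-|z|/4}$. The points $P'\ne P$ therefore contribute $O(K^{-2})$ to the sum.

Write $\omega=\omega_{\gamma_l}(x_\alpha)$. For bounded $X-P$, as $H_0\to\infty$, we have $Z_{XX}=(\omega+o(1))Z+o(1)Z_X$. Using (2.5) and Lemma 2.4(i), we obtain
$$
\Theta=A_0\cos\big(\sqrt{-\omega}\,(X-P)+\theta_0\big)+o(1),\qquad A_0\asymp1,
$$
locally uniformly in $X-P$ and uniformly in $\alpha$. Since $\hat h(\sqrt{-\omega})=1$ and $\hat h(-\sqrt{-\omega})=0$, the term $P'=P$ has modulus $A_0/2+o(1)$. It dominates the others when $K$ is large. $\square$

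We next use the following observation. If $(\beta,\gamma')$ is resonant and ends at $m'$, then its grating is active at every $(\tilde m,\tilde\lambda)$ with
$$
|\tilde m-m'|\le M,\qquad|\tilde\lambda-\lambda_\beta|\le1 .\tag{2.20}
$$
Indeed, $V_{m',\lambda_\beta}(x_\beta)=\omega_{\gamma'}(x_\beta)\sigma_\beta^2$. The change (2.20) modifies this by $O(M\lambda_\beta)$, whereas $\sigma_\beta^2\ge H_0\lambda_\beta$.

**Lemma 2.10.** *In Lemma 2.9 one can choose $l$ so that:*

*(a) every mode $\beta$ with $m_\beta=m'_l$ satisfies $|\tau_\beta-\tau_\alpha|\ge\frac14$;*

*(b) every resonant pair $(\beta,\gamma')\ne(\alpha,\gamma_l)$ ending at $m'_l$ satisfies $|\tau_\beta-\tau_\alpha|\ge\frac14$.*

*Proof.* By (2.7) and (2.19), any mode violating (a) or (b) satisfies the size conditions of Lemma 2.3. That lemma shows that (a) fails for at most one $l$.

Suppose that (b) fails for $l$, through a link with grating $\nu'$ and index $l'$. Resonant links decrease $|m|$ and preserve its sign, so
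$$
|m_\beta|=|m_\alpha|-N_\nu+N_{\nu'}-lq_\nu+l'q_{\nu'} .
$$
For fixed $\nu'$, these numbers differ by at most $M$. By Lemma 2.3, $\nu'$ determines $\beta$, and hence it determines $lq_\nu-l'q_{\nu'}$.

If $\nu'=\nu$, the same lemma gives $\beta=\alpha$, and then $l'=l$, which is excluded. If $\nu'\ne\nu$, both gratings are active at $(m_1',\lambda_\alpha)$ by (2.20). By Lemma 2.2 there are fewer than $2K^3$ such $\nu'$, and $q_{\nu'}\ne q_\nu$ for each of them. Since both primes exceed $L$, the value of $lq_\nu-l'q_{\nu'}$ determines $l$.

Altogether, at most $2K^3<L$ values of $l$ are excluded. $\square$

**Proof of Theorem 2.1.** Put
$$
\mathcal O=\|\partial_ru_2\|_{L^2(\Sigma_T)},\qquad \mathcal A_0^2=\sum_\alpha(\Gamma_\alpha^0)^2|a_\alpha|^2,
$$
where the sum is over all modes. Thus $\mathcal A_2\le\mathcal A_0$.

*Step 1: the radial part of the coupling.* There is an absolute $T_1$ such that, for $1$-separated frequencies,
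$$
\sum_k|A_k|^2\lesssim\int_0^{T_1}\Big|\sum_k(A_kt+A'_k)e^{i\tau_kt}\Big|^2dt .
$$
Indeed, take a smooth probability density rescaled to $(0,T_1)$. For this weight, the Gram matrix of the functions $e^{i\tau_kt}$ and $(t/T_1)e^{i\tau_kt}$ is within $O(T_1^{-2})$ of a fixed positive definite block diagonal matrix.

Write $u_2=u_2^0+\eta w$, with $w$ as in Proposition 2.8 for $k=1$. Then $\Box u_2^0+c_0u_1=0$. By the Fredholm alternative, $u^0_2$ is a free wave plus
$$
\sum_\alpha a_\alpha e^{i\tau_\alpha t}\Big(\frac{it\,\Gamma^0_\alpha}{2\tau_\alpha\|Z_\alpha\|}U_\alpha+\psi_\alpha(r)\Big)e^{im_\alpha\theta},
$$
for suitable functions $\psi_\alpha$. In its normal derivative, the coefficient of $te^{i\tau_\alpha t}e^{im_\alpha\theta}$ has modulus $\gtrsim\Gamma_\alpha^0|a_\alpha|$.

Taking $T\ge T_1$ and using Proposition 2.8 on $(0,T_1)$, we get
$$
\mathcal A_0\le C\mathcal O+C\eta\mathcal A_1+C_*\eta\mathcal A_2 .
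$$
For small $\eta_0$ this gives
$$
\mathcal A_2\le\mathcal A_0\lesssim\mathcal O+\eta\mathcal A_1 .\tag{2.21}
$$

*Step 2: test functionals.* For a given $m'$, define
$$
\mathcal J_rY(t)=\frac1{2\pi}\int_0^{2\pi}Y(t+r\sin\theta)e^{-im'\theta}d\theta,\qquad\text{so that}\quad\mathcal J_re^{i\tau t}=J_{m'}(\tau r)e^{i\tau t}.
$$
If $\Box w+S=0$ with Dirichlet conditions, Green's formula gives, for the angular coefficients,
$$
\mathcal J_1\,\partial_rw^{m'}(\cdot,1)=\int_0^1\mathcal J_rS^{m'}(\cdot,r)\,r\,dr\qquad\text{on }(1,T-1).\tag{2.22}
$$
Take $\varphi\in C_c^\infty(1,T-1)$ with $\hat\varphi(0)=1$ and $|\hat\varphi(\tau)|\lesssim\langle T\tau\rangle^{-3}$. For an evanescent $\alpha$, let $\gamma(\alpha)$ be the link chosen in Lemma 2.10, and $m'(\alpha)$ its endpoint. Let $\mathcal T_\alpha(S)$ be the integral of (2.22), with $m'=m'(\alpha)$, against $\lambda_\alpha^{1/2}\varphi(t)e^{-i\tau_\alpha t}$.

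Resonance implies $|m'(\alpha)|\le e^{-\delta}\lambda_\alpha$. Thus (2.4) and $|J_{m'}|\le1$ give
$$
\lambda_\alpha^{1/2}|J_{m'}(\tau)|\lesssim\langle\tau-\tau_\alpha\rangle^{1/2}.
$$
By Lemma 2.10(b), the $\tau_\alpha$ with a common $m'(\alpha)$ are $\frac14$-separated. Plancherel's theorem, applied to the left side of (2.22), therefore gives
$$
\|\mathcal T(S)\|_{\ell^2}\lesssim\|\partial_rw\|_{L^2(\Sigma_T)} .\tag{2.23}
$$
On the right side, a source term $e^{i\tau_\beta t}S_\beta(r)e^{im'(\alpha)\theta}$ contributes
$$
k_{\alpha\beta}\int_0^1S_\beta Z_{m'(\alpha),\lambda_\beta}\,r\,dr,\qquad k_{\alpha\beta}=\pm(\lambda_\alpha/\lambda_\beta)^{1/2}\hat\varphi(\tau_\alpha-\tau_\beta).
$$
Here $|k_{\alpha\alpha}|=1$ and $|k_{\alpha\beta}|\lesssim\langle T(\tau_\alpha-\tau_\beta)\rangle^{-2}$.

*Step 3: the evanescent modes.* We split $\mathcal T(cu_1)$ into five parts and estimate their $\ell^2$ norms.

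1. The pairs $(\alpha,\gamma(\alpha))$ give the diagonal terms $\pm\eta\Gamma_{\alpha\gamma(\alpha)}a_\alpha$. Their norm is $\gtrsim\eta\mathcal A_1$, by Lemma 2.9.
2. The other resonant terms have $|\tau_\alpha-\tau_\beta|\ge\frac14$. Each $\beta$ lies in $O(1)$ resonant pairs. By (2.20) and Lemma 2.2, $O(1)$ resonant pairs end at a given $m'$ with $\tau_\beta$ in a given unit interval. Schur's test and (2.18) give $O(T^{-2}\eta\mathcal A_1)$.
3. The nonresonant evanescent pairs coming from $c_1$ give $O(H_0^{-1/16}\eta\mathcal A_1)$, by Schur's test, (2.15) and (2.18).
4. The source $c_0u_1$ gives $O(T^{-2}\mathcal A_0)$, by Schur's test and Lemma 2.10(a).
5. The rest of $\eta c_1u_1$ consists of the tails of the evanescent modes and of all the other modes. By (2.23), (2.17) and Proposition 2.8, it gives at most $\eta(C_TH_0^{-1}\mathcal A_1+C_{T,*}\mathcal A_2)$.

Combining these bounds with (2.23) for $w=u_2$, and with (2.21), we obtain
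$$
\eta\mathcal A_1\le C_{T,*}\,\mathcal O+\big(CT^{-2}+C_TH_0^{-1/16}+C_{T,*}\,\eta\big)\,\eta\mathcal A_1 .
$$
Choose $T$, then $H_0$ and $X_0$, then $\eta_0$, so that the bracket is at most $\frac12$. It follows that $\mathcal A_1+\mathcal A_2\le C\mathcal O/\eta$.

*Step 4: conclusion.* Let $w$ solve $\Box w+cu_1=0$ with zero data. By Proposition 2.8, both $\sup_t\|w(t)\|_1$ and $\|\partial_rw\|_{L^2(\Sigma_T)}$ are at most $C\mathcal O/\eta$. The difference $u_2-w$ is a free wave, and free waves in the disc are observable from the whole boundary for $T>2$ [8]. This proves (2.2). $\square$

## 3 Applications to insensitizing controls

**Theorem 3.1 (Existence without GCC).** *Let $c_0,c_1,\delta,T$ be as in Theorem 2.1. For every sufficiently small $\eta>0$, the weight $c=c_0+\eta c_1$ is smooth and nonnegative, and $\{c>0\}=\{r<e^{-\delta}\}$. For all $(y^0,y^1)\in L^2(\Omega)\times H^{-1}(\Omega)$ and $\xi\in L^2(Q_T)$, problem (1.1) has an insensitizing exact control $v$, with*
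$$
\|v\|_{L^2(\Sigma_T)}\le\frac C\eta\big(\|y^0\|_{L^2}+\|y^1\|_{H^{-1}}+\|\xi\|_{L^2(Q_T)}\big).
$$

A ray whose chords lie at distance greater than $e^{-\delta}$ from the centre never meets $\operatorname{supp}c$. So GCC fails in every time, even for a neighbourhood of the support.

**Theorem 3.2 (Radial weights).** *Let $c\in L^\infty(\Omega)$ be radial, nonnegative, nonzero and compactly supported in $\Omega$. There is $y^1\in C_c^\infty(\Omega)$ such that (1.1), with $y^0=0$ and $\xi=0$, has no insensitizing exact control for any $T>0$.*

**Corollary 3.3.** *For every $\epsilon>0$ there are nonnegative weights $c,\tilde c\in C_c^\infty(\Omega)$, with the same positivity set and with $|c-\tilde c|\le\epsilon\tilde c$, such that all data admit insensitizing exact controls for $c$ in some time, while this fails for $\tilde c$ in every time.*

## 4 Proofs of the results on insensitizing controls

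For a solution of (2.1), put
$$
\mathcal L(u_2)=\iint_{Q_T}\xi u_2+\langle y^1,u_2(0)\rangle-\langle y^0,\partial_tu_2(0)\rangle .
$$
The definition of $y$ by transposition [8] gives
$$
\iint_{Q_T}c\,y\,u_1-\langle y_t(T),u_2(T)\rangle+\langle y(T),\partial_tu_2(T)\rangle=\iint_{\Sigma_T}v\,\partial_ru_2-\mathcal L(u_2).
$$
The wave $u_1$ and the final data of $u_2$ can be chosen independently, and finite sums of modes are dense among the waves in (1.2). Hence $v$ is an insensitizing exact control if and only if
$$
\iint_{\Sigma_T}v\,\partial_ru_2=\mathcal L(u_2)\quad\text{for all solutions of (2.1).}\tag{4.1}
$$

**Proof of Theorem 3.1.** The properties of $c$ follow from $|c_1|\le Cc_0$. By (2.2), the map $\partial_ru_2\mapsto\mathcal L(u_2)$ is a well defined linear form on a subspace of $L^2(\Sigma_T)$, with the stated bound on its norm. The Riesz theorem gives $v$ satisfying (4.1). For real data we take its real part. $\square$

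**Proof of Theorem 3.2.** Choose $0<r_0<r_1<1$ such that $c=0$ for $r>r_1$ and $\int_{r_0}^{r_1}c\,dr>0$. Take $\rho\in C_c^\infty(0,1)$ with $0\le\rho\le1$ and $\rho=1$ on $[r_0,r_1]$.

Let $A_m=-\partial_r^2-r^{-1}\partial_r+m^2r^{-2}$. Let $\lambda_m^2$ be its first Dirichlet eigenvalue and $U_m>0$ the normalized eigenfunction. Put $\mu_m=\int cU_m^2\,r\,dr>0$.

Since $\lambda_m/m\to1$, for large $m$ we have $V_{m,\lambda_m}\ge m^2/C$ on $r\le(1+r_1)/2$. By (2.6), $U_m$ increases there, with $\partial_x\log U_m\ge m/\sqrt C$. Hence $U_m\le Ce^{-am}$ on $[0,r_1]$, for some $a>0$. Using the monotonicity again,
$$
\mu_m\le C\int_{r_0}^{r_1}cU_m^2\,r\,dr\le Ce^{-am}\int_0^1cU_m\rho\,r\,dr .\tag{4.2}
$$

The Dirichlet problem $(A_m-\lambda_m^2)\psi_m=(\mu_m-c)U_m$ is solvable, since its right side is orthogonal to $U_m$. By adding a multiple of $U_m$, we arrange that $\psi_m'(1)=0$. Then
$$
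u_1=e^{i\lambda_mt}U_m\cos m\theta,\qquad u_2=e^{i\lambda_mt}\Big(\frac{i\mu_mt}{2\lambda_m}U_m+\psi_m\Big)\cos m\theta
$$
solve (2.1), and $\|\partial_ru_2\|_{L^2(\Sigma_T)}\le C_T\mu_m$.

Define
$$
y^1=\sum_{m\ge1}e^{-\sqrt m}\,\big[(A_m-\lambda_m^2)\rho\big]\cos m\theta\in C_c^\infty(\Omega).
$$
By (4.2), for large $m$,
$$
|\mathcal L(u_2)|=\pi e^{-\sqrt m}\Big|\int_0^1(\mu_m-c)U_m\rho\,r\,dr\Big|\ge\pi e^{-\sqrt m}\big(C^{-1}e^{am}-1\big)\mu_m .
$$
The ratio $|\mathcal L(u_2)|/\|\partial_ru_2\|_{L^2(\Sigma_T)}$ is therefore unbounded, for every $T$. So no $v\in L^2(\Sigma_T)$ satisfies (4.1). $\square$

**Proof of Corollary 3.3.** Take $\tilde c=c_0$ and $c=c_0+\eta c_1$ with $\eta$ small. $\square$

## 5 Conclusion and open questions

For boundary control in the disc, the sufficient condition of [1] on the observation region is not necessary. It cannot be replaced by another necessary and sufficient condition on that region, since the answer depends on arbitrarily small oscillations of the weight.

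The construction has three restrictions. The support is a disc of radius close to $1$, which is used in particular in Lemma 2.3. The control acts on the whole boundary. The control time is large and has not been optimized. We do not know whether the support can be made arbitrarily small, or whether an indicator function can serve as the weight. Distributed controls and other domains are not treated here.

## References

[1] F. Alabau-Boussouira, *Insensitizing exact controls for the scalar wave equation and exact controllability of 2-coupled cascade systems of PDE's by a single control*. Math. Control Signals Systems 26, 1–46 (2014). Numbering as in arXiv:1401.7323.

[2] C. Bardos, G. Lebeau and J. Rauch, *Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary*. SIAM J. Control Optim. 30, 1024–1065 (1992).

[3] Y. Cui, C. Laurent and Z. Wang, *On the observability inequality of coupled wave equations: the case without boundary*. ESAIM Control Optim. Calc. Var. 26 (2020). arXiv:1810.00512.

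[4] R. Dáger, *Insensitizing controls for the 1-D wave equation*. SIAM J. Control Optim. 45, 1758–1768 (2006).

[5] B. Dehman, J. Le Rousseau and M. Léautaud, *Controllability of two coupled wave equations on a compact manifold*. Arch. Ration. Mech. Anal. 211, 113–187 (2014).

[6] S. Durant, Z. Liu, J. M. Steele and X. Zhang, *Theory of the transmission properties of an optical far-field superlens for imaging beyond the diffraction limit*. J. Opt. Soc. Am. B 23, 2383–2392 (2006).

[7] A. E. Ingham, *Some trigonometrical inequalities with applications to the theory of series*. Math. Z. 41, 367–379 (1936).

[8] J.-L. Lions, *Contrôlabilité exacte, perturbations et stabilisation de systèmes distribués*, Vol. 1. Masson, Paris (1988).

[9] J.-L. Lions, *Remarques préliminaires sur le contrôle des systèmes à données incomplètes*. Actas del CEDYA, Universidad de Málaga, 43–54 (1989).

[10] F. W. J. Olver, *Asymptotics and Special Functions*. Academic Press, New York (1974).

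[11] L. Tebou, *Locally distributed desensitizing controls for the wave equation*. C. R. Acad. Sci. Paris, Sér. I 346, 407–412 (2008).
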